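# Equilibrium Bandits: A Short Pathwise Proof of the UECB Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent steers a hidden system with one of $K$ actions and sees only noisy rewards. Each action, when repeated, drives the system to its own equilibrium on a time scale $\tau_c$. For this problem, Chandak, Bistritz and Bambos (2023) bounded the regret of their UECB algorithm by $\mathcal O(\log T+\tau_c\log\tau_c+\tau_c\log\log T)$. We give a short proof of their theorem, for the same algorithm and with the same dependence on the gaps. One application of linearity of expectation produces a random time, of bounded mean, after which every confidence interval is correct. The rest is deterministic: the last selection of a suboptimal action bounds both the time spent on it and the switches it causes.

## 1 Introduction

The effect of a new policy on an epidemic or a market appears gradually. A learner comparing policies must hold each one long enough to see where it leads, and pays for this wait whenever the policy is poor. Chandak et al. (2023) formalized this as the *equilibrium bandit* problem. Their Upper Equilibrium Concentration Bound (UECB) algorithm plays actions in epochs of geometrically growing length and selects them optimistically.

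Their analysis uses five lemmas. It bounds the conditional probability of a wrong selection in each epoch. A three-way decomposition over epochs then bounds the expected number of suboptimal rounds, and a second such decomposition bounds the expected number of suboptimal epochs. This gives a regret bound at the ends of epochs, which a further argument extends to all horizons.

We replace these steps with two observations.

1. The confidence widths grow with time, so an estimate that fails late also fails at all the earlier, smaller widths. Counting failures therefore bounds the *time of the last failure* by one random variable $S$ of bounded mean.
2. Epoch lengths are geometric, so the last epoch of an action controls both its total playing time and its number of epochs. Only *one decision per action* has to be examined.

The result is a regret bound on almost every sample path and for all horizons at once, in which $S$ is the only random quantity. The conditional selection probabilities, both decompositions and the extension step are no longer needed. The only outside tool is the Chernoff bound. We apply it at deterministic thresholds, which also avoids treating the algorithm's random confidence level as a fixed probability.

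### 1.1 Related Work

The closest work is Chandak et al. (2023), which contains the only earlier proof of the theorem that we know. The model, the algorithm and the bound are theirs. We also keep their division of the regret into a gap cost and a transient cost of $\mathcal O(\tau_c)$ per switch.

The comparison of two optimistic indices is the standard UCB argument of Auer et al. (2002), whose UCB2 policy already has geometric epochs. Epoch-based policies for hidden Markovian states were studied by Fiez et al. (2018). In a related Markovian model, Hira et al. (2026) control the number of switches by a concave function of the number of pulls.

Our treatment of the noise also has precedents. Last-exit times are a classical device and appear in the analysis of index policies by Agrawal (1995). Audibert et al. (2009) use a nondecreasing exploration function to obtain polynomial tail bounds for UCB. Han et al. (2024) bound UCB pull counts along sample paths in terms of noise variables. What we add is the counting argument in Lemma 1 and the reduction of the whole UECB analysis to it.

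## 2 Problem Formulation

There are $K\ge2$ actions. The hidden state lies in a set $\mathcal Z\subseteq\{z\in\mathbb R^d:\|z\|\le 1/2\}$ and starts at an arbitrary point $z_1$. In round $t$ the agent plays $a_t$ and observes $y_t$, where
$$z_{t+1}=g(a_t;z_t),\qquad x_t=f(a_t;z_t),\qquad y_t=x_t+\eta_t .$$
Each $f(a;\cdot)$ is $L$-Lipschitz with values in $[0,1]$. The $\eta_t$ are i.i.d., centered and $\sigma$-subgaussian: $\mathbb E e^{\alpha\eta_t}\le e^{\alpha^2\sigma^2/2}$ for all real $\alpha$.

**Assumption 1.** For some $\tau_c\ge1$ and $q:=e^{-1/\tau_c}$, every action $a$ has an equilibrium $z_a^*\in\mathcal Z$ with
$$\|g(a;z)-z_a^*\|\le q\,\|z-z_a^*\|\qquad\text{for all }z\in\mathcal Z .$$

This is implied by Assumption 1 of Chandak et al. Write $x_a^*=f(a;z_a^*)$. As in their paper, a unique action $a^*$ maximizes $x_a^*$, and the other actions have gaps $\Delta_a=x_{a^*}^*-x_a^*\in(0,1]$. The regret is $R(T)=\sum_{t\le T}(x^*_{a^*}-y_t)$.

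Suppose that $a$ is played in all of the $j$ rounds $t-j+1,\dots,t$. Since $\mathcal Z$ has diameter at most $1$,
$$|x_t-x_a^*|\le Lq^{j-1}. \tag{1}$$
The original analysis counts one more contraction step and works with
$$|x_t-x_a^*|\le Lq^{j}. \tag{2}$$
Inequality (2) holds if the reward is read after the state moves, that is, if $x_t=f(a_t;z_{t+1})$. It also holds if $L$ is at least $e^{1/\tau_c}$ times the true Lipschitz constant. Our proof covers both conventions.

Let $\operatorname{Log}x=\log\max\{e,x\}$. Logarithms in the regret bound have to be truncated in this way, since they could otherwise be negative or undefined. The explicit bound in the appendix of Chandak et al. has an equivalent truncation.

**Theorem 1** (Chandak et al., 2023, Theorem 1). *Under Assumption 1, for all parameters $\rho_1,\rho_2>0$ and every horizon $T\ge1$, UECB satisfies*
$$\mathbb E[R(T)]=\mathcal O\Bigg(\sum_{a\ne a^*}\bigg[\frac{\sigma^2\operatorname{Log}T}{\Delta_a}+\tau_c\operatorname{Log}\Big(\tau_c\operatorname{Log}\frac1{\Delta_a}\Big)+\tau_c\operatorname{Log}\frac{\sigma^2\operatorname{Log}T}{\Delta_a^2}\bigg]\Bigg).$$

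*(a) With convention (2), this holds for all $\sigma\ge0$, and the implied constant depends only on $L,\rho_1,\rho_2$.*

*(b) With (1) alone, it holds for all $\sigma>0$, and the implied constant depends only on $L,\rho_1,\rho_2,\sigma$.*

The dependence on $\sigma$ in part (b) cannot be removed. The following example shows this and is not used in the proof of the theorem.

**Proposition 1.** *Let $x_t=f(a_t;z_t)$, $L=\tau_c=\rho_2=1$ and $\rho_1=\log2$. For every $T\ge4$ there is a two-action instance with gap $0.01$ and $0<\sigma^2\operatorname{Log}T\le1$ on which UECB has $\mathbb E[R(T)]\ge0.01(T-4)$.*

## 3 UECB Algorithm

An *epoch* is a block of consecutive rounds with one action. The $m$-th epoch of each action has length $2h_m$, where
$$h_m=\lceil\rho_2r^m\rceil,\qquad r=e^{\rho_1}>1 .$$
The original description leaves the rounding implicit. Define the width
$$w(h,t)=\frac{Lq^{h+1}}{h(1-q)}+\sigma\sqrt{\frac{2\log(2t^3)}{h}} .$$

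**Algorithm 1 (UECB).** Play one epoch of each action. Then repeat these steps, where $t$ is the number of rounds played so far.

1. For each action $a$, let $2h$ be the length of its latest epoch and let $\hat x_a$ be the average of the last $h$ observations in that epoch. Set $U_a=\hat x_a+w(h,t)$.
2. Play the next epoch of an action maximizing $U_a$, breaking ties by any rule based on the past.

This is the index of Chandak et al., written with their $\ell_{n_a}=2h$ and $\delta_n=t^{-3}$. Since $e^{1/\tau_c}-1\ge1/\tau_c$, we have
$$\frac q{1-q}\le\tau_c,\qquad \frac1{1-q}\le2\tau_c. \tag{3}$$

## 4 Regret Analysis

The analysis has two lemmas, both proved in the Appendix. We let the algorithm run forever, so the first lemma does not involve the horizon. It contains all of the probability in the argument.

**Lemma 1.** *There is a random variable $S\ge0$ such that, whenever the indices are computed at a time $t>S$,*
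$$|\hat x_a-x_a^*|\le w(h,t)\quad\text{for every action }a,$$
*where $2h$ is the length of the latest epoch of $a$. It satisfies $\mathbb E S\le12$ in case (a) of Theorem 1, and $\mathbb E S\le12+e^{25L^2/\sigma^2}$ in case (b).*

Now fix $T$. For $a\neq a^*$, let $M_a$ be the number of epochs of $a$ that begin in the first $T$ rounds, whether or not they finish. Put
$$u_a=\tau_c\operatorname{Log}\frac{4L}{\Delta_a}+\frac{32\sigma^2\log(2T^3)}{\Delta_a^2}\ \ge 1.$$
An epoch of half-length above $u_a+S$ makes the interval of $a$ narrow, and it also carries the clock past $S$. The action then cannot be selected again before the horizon.

**Lemma 2.** *If $a\ne a^*$ and $M_a\ge2$, then $h_{M_a-1}\le u_a+S$.*

Because the lengths are geometric, $a$ receives $\mathcal O(u_a+S)$ rounds in $\mathcal O(\operatorname{Log}(u_a+S))$ epochs. Each round costs $\Delta_a$, and each epoch causes $\mathcal O(\tau_c)$ transient loss. Appendix A.3 records this as the pathwise bound
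$$\sum_{t\le T}(x^*_{a^*}-x_t)=\mathcal O\Big(\sum_{a\ne a^*}\big[\Delta_a(u_a+S)+\tau_c\operatorname{Log}(u_a+S)\big]\Big), \tag{4}$$
whose constant depends only on $L,\rho_1,\rho_2$. Taking expectations gives Theorem 1.

## 5 Conclusions

The UECB regret bound follows from one integrable random time and one index comparison per action. The dynamics enter only through (1) or (2), so the proof applies to any reward process obeying these inequalities. Since $S$ does not depend on $T$, inequality (4) is also an almost-sure guarantee for all horizons simultaneously.

## A Appendix

### A.1 Proof of Lemma 1

Number the epochs of all actions chronologically. If epoch $n$ has length $2h$, let $W_n$ be the sum of its last $h$ noise terms divided by $\sqrt h$. The start and length of an epoch are determined before it begins. Conditionally on them, its noise terms are therefore still i.i.d., so $W_n$ is $\sigma$-subgaussian. The Chernoff bound gives $\mathbb P(|W_n|>\sigma v)\le2e^{-v^2/2}$ for $v\ge0$.

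Let $S$ be the number of pairs $(n,s)$ of positive integers with
$$|W_n|>\sigma\sqrt{5\log\max\{n,s\}} .$$
Exactly $2k-1$ pairs have maximum $k$, so
$$\mathbb E S\le\sum_{k\ge1}(2k-1)\,2k^{-5/2}\le4\sum_{k\ge1}k^{-3/2}\le12 .$$
If $n\le t$ and $|W_n|>\sigma\sqrt{5\log t}$, then all of $(n,1),\dots,(n,t)$ are counted, so $S\ge t$. An epoch completed by time $t$ has $n\le t$. Hence, for $t>S$, every such epoch satisfies $|W_n|\le\sigma\sqrt{5\log t}$.

**(a)** Apply (2) to the second half of the latest epoch of $a$. For $t>S$,
$$|\hat x_a-x_a^*|\le\frac Lh\sum_{j>h}q^j+\sigma\sqrt{\frac{5\log t}h}\le w(h,t).$$

**(b)** With (1), the sum starts at $j=h$, which adds at most $L/\sqrt h$ to the middle expression. Increase $S$ by $e^{25L^2/\sigma^2}$. Then $t>S$ also implies $L\le\frac15\sigma\sqrt{\log t}$. Since $\sqrt5+\frac15<\sqrt6$ and $6\log t\le2\log(2t^3)$, the total is still at most $w(h,t)$. ∎

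### A.2 Proof of Lemma 2

Write $h=h_{M_a-1}$ and suppose that $h>u_a+S$. Let $t<T$ be the time at which the $M_a$-th epoch of $a$ is selected. The previous epoch of $a$ has already been played, so $t\ge2h>S$. Lemma 1 and the selection rule give
$$x^*_{a^*}\le U_{a^*}\le U_a\le x_a^*+2w(h,t),$$
so $w(h,t)\ge\Delta_a/2$. But $h>u_a\ge\tau_c$, so (3) and the definition of $u_a$ give
$$w(h,t)\le Le^{-h/\tau_c}+\sigma\sqrt{\frac{2\log(2T^3)}h}<\frac{\Delta_a}4+\frac{\Delta_a}4 .$$
This is a contradiction. ∎

### A.3 Proof of Theorem 1

We have $\rho_2r^m\le h_m\le(\rho_2+1)r^m$. Lemma 2 therefore gives $r^{M_a}=\mathcal O(u_a+S)$, which also holds when $M_a\le1$ because $u_a\ge1$. If $N_a$ is the number of plays of $a$ in the first $T$ rounds, then
$$N_a\le\sum_{m\le M_a}2h_m=\mathcal O(u_a+S),\qquad M_a=\mathcal O(\operatorname{Log}(u_a+S)).$$

Cut the first $T$ rounds into maximal runs of one action. At most $\sum_{a\ne a^*}M_a$ runs are suboptimal, and every run of $a^*$ either comes first or follows one of them. By (1) and (3), the sum of $|x^*_{a_t}-x_t|$ over any run is at most $2L\tau_c$. Thus
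$$\sum_{t\le T}(x^*_{a^*}-x_t)\le\sum_{a\ne a^*}\Delta_aN_a+2L\tau_c\Big(1+2\sum_{a\ne a^*}M_a\Big),$$
which proves (4).

The left side has expectation $\mathbb E[R(T)]$. Using $\operatorname{Log}(u_a+S)\le\operatorname{Log}u_a+S$, $\mathbb ES=\mathcal O(1)$ and $\Delta_a\le1\le\tau_c$, we get
$$\mathbb E[R(T)]=\mathcal O\Big(\sum_{a\ne a^*}\big[\Delta_au_a+\tau_c\operatorname{Log}u_a\big]\Big).$$
Finally, $\Delta_a\operatorname{Log}(4L/\Delta_a)\le1+4L$ and $\operatorname{Log}(x+y)\le\operatorname{Log}x+\operatorname{Log}y$, so
$$\Delta_au_a=\mathcal O\Big(\tau_c+\frac{\sigma^2\operatorname{Log}T}{\Delta_a}\Big),\qquad
\operatorname{Log}u_a=\mathcal O\Big(\operatorname{Log}\Big(\tau_c\operatorname{Log}\frac1{\Delta_a}\Big)+\operatorname{Log}\frac{\sigma^2\operatorname{Log}T}{\Delta_a^2}\Big).$$
The lone term $\tau_c$ is absorbed because $\operatorname{Log}\ge1$. ∎

*Remark.* For noiseless rewards, Chandak et al. also give a variant in which $\hat x_a$ is the last reward of the epoch and the width is $Lq^{2h}$. Under (2), Lemma 1 holds for this variant with $S=0$. Its width is at most $Le^{-h/\tau_c}$, so A.2 and A.3 apply unchanged.

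### A.4 Proof of Proposition 1

Take $\mathcal Z=[-\frac12,\frac12]$, $z_1=-\frac12$, and $g(a;z)=(1+z)/3$ for both actions. The equilibrium is $\frac12$ and the contraction factor is $\frac13<e^{-1}$. Let $f(1;z)=z+\frac12$ and $f(2;z)=0.99$, so that $a^*=1$ and $\Delta_2=0.01$. Let $\eta_t=\pm\sigma$ with equal probability, where
$$\sigma=\frac{0.02}{2+\sqrt{\log(2T^3)}} .$$
This noise is $\sigma$-subgaussian, and $\sigma^2\operatorname{Log}T\le1$.

Action 1 is played first, with $h_1=2$, and $(x_3+x_4)/2=25/27<0.93$. The first term of $w(2,t)$ is $e^{-3}/(2-2e^{-1})<0.04$. As long as action 1 has not been selected again, every decision at a time $t\le T$ therefore has
$$U_1<0.97+\sigma+\sigma\sqrt{\log(2T^3)}=0.99-\sigma\le U_2 .$$
So action 2 is played in all of the rounds $5,\dots,T$, each at an expected cost of $0.01$. The first four rounds have nonnegative expected cost. ∎
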